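\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{defntn}{Definition}
\newtheorem{illexamp}{Illustrative example}
\newcommand{\g}{\mathbf{g}}

\begin{document}
\title{A Short Proof of Equilibrium Existence in Information Gathering
Networks with Homogeneous Link Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the network formation game of Alaa, Ahuja and van der Schaar, agents
buy links and benefit from the joint entropy of their connected
component. The basic theorem for this game asserts that a pure Nash
equilibrium exists. The original argument, written for homogeneous link
costs, perturbs a mixed equilibrium and has a gap. We give a short,
elementary proof for every homogeneous link cost: a single maximization
produces an equilibrium made of one star and isolated agents. The proof
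needs only that the common value of a set of agents is monotone under
inclusion. The assumption on costs cannot be dropped, since a three-agent
game with recipient-dependent costs arbitrarily close to homogeneous has
no pure equilibrium. For homogeneous costs and benefits that are
increasing and concave in entropy, the same idea corrects the original
characterization of equilibrium components.
\end{abstract}

\begin{IEEEkeywords}
Information networks, network formation, pure Nash equilibrium, two-way
flow model.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} agents hold overlapping information, the worth of
a link depends on what its buyer already knows. Alaa, Ahuja and van der
Schaar \cite{AAS} model this by valuing a group of connected agents
through its joint entropy. This paper revisits their existence theorem
\cite[Theorem~1]{AAS}. We regard it as the main theorem of that work,
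because the topology and efficiency results for the link formation game
all concern the equilibria that it promises.

\subsection{Motivation}
Redundancy makes existence delicate. A newcomer to a component can make
an older link unnecessary. Once that link is dropped, the component is
worth less, and the newcomer may wish to leave. Thus it is not enough to
keep adding profitable links.

The argument in \cite[Appendix~A]{AAS} takes a mixed equilibrium from
Nash's theorem, perturbs one linking probability, and concludes that the
equilibrium is pure. This step fails when an agent is indifferent, as
Section~III-A shows. We therefore look for a network that can be written
down and checked directly.

\subsection{Related Works}
The rules of link formation are those of the two-way flow model of Bala
and Goyal \cite{BG}, where benefits depend on the number of agents
reached. The use of stars as equilibria, and the technique of deleting or
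redirecting one link, go back to that paper. The closest existence result
is due to Haller, Kamphorst and Sarangi \cite{HKS}. For additive values,
they prove existence under homogeneous costs and show that it can fail
under heterogeneous costs. Billand, Bravard and Sarangi \cite{BBS} show
that it can fail under partner heterogeneity, and recover it when payoffs
have increasing differences and a convexity property. In the one-way flow
model, Derks and Tennekes \cite{DT} give a game without a pure
equilibrium whose costs are arbitrarily close to owner-homogeneous. Our
counterexample is an analogue of these for entropy benefits. The positive
results above do not cover arbitrary redundancy, and we know of no proof
of the existence theorem of \cite{AAS} other than the argument given
there.

\subsection{Summary of contributions}
We prove that a pure equilibrium exists for every homogeneous link cost,
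every number of agents, every entropic vector and every benefit function
allowed in \cite{AAS} (Theorem~\ref{thm:exist}). The proof takes three
short paragraphs. It uses no mixed strategies, fixed point theorem or
improvement dynamics, and no property of entropy except monotonicity.

The statement in \cite{AAS} appears before the costs are specialized,
although its proof uses a single cost $c$. If it is read as a claim about
arbitrary costs, it is false, and it already fails for the
recipient-dependent costs of \cite[Section~IV]{AAS}
(Proposition~\ref{prp:none}).

The characterizations of equilibria and strict equilibria in
\cite[Theorems~2 and~3]{AAS} are also false as stated. We give
counterexamples to both, and prove a corrected version of the first under
its original assumptions (Theorem~\ref{thm:char}). We do not revisit the
efficiency bounds or the information production game.

Section~II recalls the model. Sections~III and~IV treat homogeneous and
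heterogeneous costs, and Section~V concludes. The proofs are in the
appendices, each of which can be read independently of the others.

\section{Basic Model}
We recall the game of \cite{AAS} in the notation of set functions.

\subsection{Information model}
Each agent $i\in\mathcal N=\{1,\dots,N\}$ holds a discrete random
variable $X_i$ of finite entropy, measured in bits. The \emph{value} of a
set $S\subseteq\mathcal N$ is
\[
v(S)=f(H(X_S)),\qquad X_S=(X_i)_{i\in S},
\]
where $f$ is increasing and concave and $f(0)=0$. We write $v(j)$ for
$v(\{j\})$. The function $v$ is \emph{monotone}:
\begin{equation}\label{eq:mono}
v(B)\le v(A)\quad\text{whenever } B\subseteq A.
\end{equation}

\subsection{Network formation game}
A strategy of agent $i$ is a set $\g_i\subseteq\mathcal N\setminus\{i\}$
of agents to which it \emph{sponsors} links. A link to $j$ costs the
sponsor $c_{ij}\ge0$. Information crosses links in both directions, so
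paths and components refer to the undirected graph of all sponsored
links. If $C_i(\g)$ is the component of $i$ under the profile $\g$, then
the utility of $i$ is
\[
u_i(\g)=v(C_i(\g))-\sum_{j\in\g_i}c_{ij}.
\]
Costs are \emph{homogeneous} if $c_{ij}=c$ for all $i\ne j$, and
\emph{recipient-dependent} if $c_{ij}=c_j$.

\begin{defntn}
A \textbf{periphery-sponsored star} is a component in which one agent,
the hub, sponsors no link, and every other agent sponsors exactly one
link, to the hub. We allow the hub to be the only member.
\end{defntn}

\subsection{Stability concept}
A \emph{best response} of $i$ to the strategies $\g_{-i}$ of the others
is a strategy maximizing $u_i(\cdot,\g_{-i})$. One exists because there
are finitely many strategies. A profile is a pure \emph{Nash equilibrium}
(NE) if every agent plays a best response.

\section{Equilibria under Homogeneous Link Costs}
Throughout this section every link costs $c\ge0$.

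\subsection{Motivating example: must a mixed equilibrium be pure?}
Let two agents hold independent fair bits, and take $f(x)=x$ and $c=1/2$.
Suppose that each links to the other with probability $1/2$. An agent
earns $3/2$ by linking, and $\frac12\cdot2+\frac12\cdot1=3/2$ in
expectation by not linking. Hence this is a mixed equilibrium that is not
pure. The derivative called $\delta$ in \cite[Appendix~A]{AAS} vanishes
here, whereas that argument covers only $\delta>0$ and $\delta<0$.
Rounding the strategy of an indifferent agent does not preserve
equilibrium either: once one agent links surely, or surely does not, the
other no longer wishes to mix.

\subsection{Existence of a pure NE}
We ask instead which sets could form a star in which no sponsor would
rather be alone.

\begin{defntn}
A nonempty set $S\subseteq\mathcal N$ is \textbf{viable} if
$v(j)\le v(S)-c$ for all but at most one $j\in S$.
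\end{defntn}

\begin{thm}\label{thm:exist}
\emph{(Existence)} Let every link cost $c\ge0$, and let $v$ be any
real-valued set function satisfying \eqref{eq:mono}, for instance
$v(S)=f(H(X_S))$. Then the game has a pure NE in which one component is a
periphery-sponsored star and all other agents are isolated.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:exist}.
\end{IEEEproof}

The equilibrium is a star on a most valuable viable set, joined by every
other agent willing to pay for it. To reach a more valuable component, a
deviator would have to connect two agents, each of whom alone is worth
more than that component minus $c$. A link that joins two such agents is
never worth its price.

\subsection{Characterization of the NE components}
Cutting a path between two agents also determines which partitions occur
at equilibrium.

\begin{thm}\label{thm:char}
Let every link cost $c\ge0$, and let $v(S)=f(H(X_S))$ with $f$ increasing
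and concave. A partition $\mathcal P$ of $\mathcal N$ is the set of
components of some pure NE if and only if both of the following hold.
\begin{enumerate}
\item For each $C\in\mathcal P$, all but at most one $j\in C$ satisfy
\begin{equation}\label{eq:stay}
v(j)\le v(C)-c\ \text{ and }\
\max_{D\in\mathcal P}v(D\cup\{j\})\le v(C).
\end{equation}
\item $v(C\cup D)-v(C)\le c$ for all $C,D\in\mathcal P$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:char}.
\end{IEEEproof}

Condition 1) prevents a sponsor from dropping or redirecting its link,
and condition 2) prevents an agent from adding one. In
\cite[Theorem~2]{AAS}, condition 2) is paired instead with
\begin{equation}\label{eq:old}
v(C)-\min\{v(C\setminus\{j\}),v(j)\}\ge c
\quad (j\in C\in\mathcal P).
\end{equation}
That pair of conditions is neither necessary nor sufficient.

\begin{illexamp}\label{ex:three}
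Let $X_1,X_2,Z$ be independent, with entropies $1,1,z$. Put
$X_3=(X_1,X_2,Z)$ and $f(x)=x$. Then $v(1)=v(2)=1$, $v(\{1,2\})=2$, and
every set containing agent 3 has value $2+z$.

Take $z=1$ and $c=3/2$, and let agents 1 and 2 each link to agent 3.
Each of them earns $3/2$, which is the most that a sponsor can earn, and
would earn $1$ without a link. Agent 3 has all the information for free.
This is an NE, but \eqref{eq:old} fails at $j=3$.

Now take $z=1/2$ and $c=3/4$. The partition $\{\{1,2\},\{3\}\}$ satisfies
\eqref{eq:old} and condition 2). No NE has these components, because a
sponsor of a link between 1 and 2 gains $1/2$ by redirecting it to 3.
Moreover, removing either member of $\{1,2\}$ lowers its value by more
than $c$. So the network with a single link from 1 to 2 meets the
conditions for a strict NE in \cite[Theorem~3]{AAS}, although it is not
an NE.
\end{illexamp}

\section{Equilibria under Heterogeneous Link Costs}
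Does existence survive if some agents are slightly more expensive to
reach than others? The same three agents show that it need not.

\begin{prp}\label{prp:none}
In Illustrative example~\ref{ex:three}, take $z=1$ and
recipient-dependent costs with $1<c_1=c_2<c_3<2$. Then the game has no
pure NE.
\end{prp}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:none}.
\end{IEEEproof}

However small $c_3-c_1$ is, agent 2 prefers to reach agent 3 through
agent 1. In doing so it hands its own information to agent 1, who then
stops paying for the link to agent 3.

\section{Conclusions}
With homogeneous link costs, monotonicity of the common value function is
enough for a pure NE to exist, and a most valuable viable set yields one
explicitly. For the same costs and concave entropy benefits, two
conditions describe the components of all pure equilibria. With
recipient-dependent costs, existence requires further assumptions, even
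for three agents.

\appendices

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
Singletons are viable, so there is a viable set $S$ of largest value
$V=v(S)$. Choose $h\in S$ such that $v(j)\le V-c$ for all
$j\in S\setminus\{h\}$. Let $\g^*$ be the profile in which every
$j\in\mathcal N\setminus\{h\}$ with $v(j)\le V-c$ links to $h$, and there
are no other links. The component of $h$ contains $S$, so
\begin{equation}\label{eq:pay}
u_h(\g^*)\ge V,\qquad u_j(\g^*)\ge\max\{v(j),V-c\}
\end{equation}
for every $j\ne h$.

Let any one agent $i$ switch to a best response to $\g^*_{-i}$, and let
$D$ be its resulting component. We claim that $v(D)\le V$. Otherwise $D$
is not viable, so it contains distinct agents $x,y$ with
\[
\min\{v(x),v(y)\}>v(D)-c>V-c.
\]
At least one of them differs from $h$ and is therefore isolated in
$\g^*$. Hence a simple path from $x$ to $y$ in the new network uses a
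link sponsored by $i$. If $i$ deletes that link, it stays connected along
the path to $x$ or to $y$ (possibly it is that agent itself). By
\eqref{eq:mono} it loses less than $c$ in value, and it saves $c$. This
contradicts the choice of a best response.

Thus the best response earns at most $V$ if $i=h$. If $i\ne h$, it earns
at most $V-c$ when it contains a link, and exactly $v(i)$ when it does
not, since nobody links to $i$. By \eqref{eq:pay}, no agent can improve
on $\g^*$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}
Suppose that $\mathcal P$ is the set of components of an NE. If condition
2) failed, a member of $C$ would gain by adding a link to $D$. Suppose
that two distinct members of some $C$ both violate \eqref{eq:stay}. Take
a link on a simple path between them, and let $i$ be its sponsor. Without
this link, $i$ is still connected to one of the two, say $x$. If
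$v(x)>v(C)-c$, then $i$ gains by deleting the link. Otherwise
$v(D\cup\{x\})>v(C)$ for some $D\in\mathcal P$, necessarily different
from $C$, and $i$ gains by redirecting the link to $D$. Hence condition
1) holds.

Conversely, assume 1) and 2). For $B\subseteq A$ and any $D$, we have
$H(X_A)\ge H(X_B)$ and $0\le H(X_D|X_A)\le H(X_D|X_B)$. Since $f$ is
increasing and concave, it follows that
\[
v(A\cup D)-v(A)\le v(B\cup D)-v(B).
\]
Consequently, if $A$ contains a block of $\mathcal P$, condition 2) gives
\begin{equation}\label{eq:add}
v(A\cup D)\le v(A)+c\quad\text{for every }D\in\mathcal P.
\end{equation}

Make each $C\in\mathcal P$ a periphery-sponsored star, choosing the hub
so that all other members satisfy \eqref{eq:stay}. The hub earns $v(C)$
and the others earn $v(C)-c$. Let $i\in C$ deviate to a strategy with $t$
links, ending in blocks $D_1,\dots,D_t$, which need not be distinct.

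If $i$ is the hub, its new component lies in
$C\cup D_1\cup\dots\cup D_t$. By \eqref{eq:mono} and \eqref{eq:add} its
value is at most $v(C)+tc$, so $i$ earns at most $v(C)$.

If $i$ is not the hub, nobody links to it. For $t=0$ it earns
$v(i)\le v(C)-c$. For $t\ge1$ its new component lies in
$\{i\}\cup D_1\cup\dots\cup D_t$, so by \eqref{eq:mono}, \eqref{eq:add}
and \eqref{eq:stay} it earns at most
\[
v(D_1\cup\{i\})+(t-1)c-tc\le v(C)-c.
\]
No deviation is profitable. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prp:none}}\label{app:none}
Suppose that a pure NE exists. Agent 3 already holds all the information,
so it sponsors no link. If nobody links to agent 3, then one of agents 1
and 2 earns at most $1$: both earn $1$ if there is no link, and a sponsor
earns $2-c_1<1$ otherwise. That agent would earn $3-c_3>1$ by linking
only to agent 3. By symmetry, we may therefore assume that agent 1 links
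to agent 3.

Agent 1 then has all the information and sponsors no other link, so
nobody links to agent 2. The strategies $\emptyset$, $\{1\}$, $\{3\}$ and
$\{1,3\}$ give agent 2 the utilities
\[
1,\qquad 3-c_1,\qquad 3-c_3,\qquad 3-c_1-c_3,
\]
respectively. The second is strictly the largest, so agent 2 links to
agent 1. But now agent 1 earns $3-c_3<2$, and would earn $2$ by deleting
its link. This is a contradiction. \hfill\IEEEQED

\end{document}
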